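# WHEN DOES A MINIMUM CUT MEASURE A BLACKOUT? SIZE-INDEPENDENT ERROR BOUNDS FOR LOSSLESS POWER GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinar, Meza, Donde, and Lesieutre estimate the size of a blackout by a minimum cut, and they observed that the estimate improves as the blackout grows. We ask what controls its error. We work in their model: lossless lines, fixed voltages, angle differences of at most $\pi/2$, and continuous load shedding. Let $F$ be the load served according to the cut, and $L\le F$ the load that the nonlinear equations can serve. First, we determine the worst case of $L/F$ exactly, as a function of $Q/F$, where $Q$ is the reactive loss of a maximum flow outside the cut. Second, we prove the Cheeger-type inequality $F\le(1+\sqrt{2/\Lambda})L$, where $\Lambda$ is the least eigenvalue of the normalized Laplacian grounded through the generators and loads. Third, if a maximum flow uses at most a fraction $1/K$ of every line outside the cut, then $F-L\le20(K^2\Lambda)^{-2/3}F$. The term $\sqrt{2/\Lambda}$ and the exponent $2/3$ are best possible. For small fixed lower bounds on $\Lambda$, no polynomial-time estimate improves on the Cheeger factor by more than an absolute constant, unless P = NP.

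**Key words.** load shedding, network inhibition, electric power flow, Cheeger inequality, obstacle problem, hardness of approximation

**AMS subject classifications.** 90C26, 90C35, 90C90, 05C50

## 1. Introduction

A vulnerability study of a power grid should find the small sets of lines whose loss causes a severe blackout. When it finds none, it should also justify the conclusion that there are none. Pinar, Meza, Donde, and Lesieutre [20] made the first task practical by replacing a nonconvex load shedding problem with a minimum cut. The cut predicts that a damaged grid serves a load $F$, whereas the power flow equations allow only some $L\le F$. Every blackout reported by the cut is therefore real, but others may be missed.

On a 30-bus system, they found that the gap $F-L$ shrinks quickly as the blackout is made more severe [20, section 5.3]. In this article, we ask whether a theorem lies behind this observation, and whether it holds on networks of any size. Severity alone is not the explanation, since there are rings on which the gap persists at arbitrarily high severity. We identify three quantities that do control the gap. All results concern the model of [20], in which lines are lossless, voltages are fixed, shedding is continuous, and the only line limit is an angle difference of $\pi/2$.

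The first quantity is the reactive power $Q$ that the lines outside a minimum cut would absorb while carrying a maximum flow. Theorem 5.1 gives the exact worst case of $L/F$ as a function of $Q/F$. It implies
$$F-L\le (Q^2F/32)^{1/3}.$$

The second is the least eigenvalue $\Lambda$ of a normalized Laplacian in which each bus is grounded in proportion to its generation or load. Theorem 5.3 states that
$$F\le\bigl(1+\sqrt{2/\Lambda}\bigr)L.$$

The third is the factor $K$ by which the lines outside the cut could be weakened without lowering the maximum flow. Theorem 5.4 states that
$$F-L\le 20\,(K^2\Lambda)^{-2/3}F.$$

None of these bounds involves the number of buses or the spread of the admittances, and a single convex program yields an operating point that meets all three. As a consequence, the network inhibition problem of [20] also bounds from below the number of failures needed for a blackout. Finally, when $\Lambda$ is bounded below by a small constant, improving the order $\Lambda^{-1/2}$ of the second bound by any other estimate is NP-hard.

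The closest earlier analysis that we know is by Johnson and Dey [15]. They prove that the network flow and DC models shed the same load if the limit of every nonbridge line exceeds the total demand by a factor that grows with the network size and the spread of the susceptances. This describes uncongested networks, while our interest is in a saturated cut and nonlinear flows. The convex relaxations of Coffrin et al. [7] bound the served load from above, as the cut does. Sufficient conditions for solvability have been studied by Dörfler, Chertkov, and Bullo [11], Jafarpour and Bullo [14], and recently Neupane and Cui [19] and Bačić et al. [2]. These test a prescribed injection vector, whereas our proofs depend on choosing where to shed. Bienstock and Verma [5] proved strong NP-hardness of the lossless model with line-dependent limits, and we borrow their idea of a bridge with two operating modes. Bienstock and Muñoz [4] obtain approximately feasible solutions on networks of bounded treewidth.

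Our tools have several sources. The energy function is classical [3, 12], and Lemma 4.1 is a discrete form of the Lewy–Stampacchia inequality for obstacle problems [18]. Reading cuts from level sets underlies the discrete Cheeger inequality [1, 10], as well as algorithms based on electrical flows [6] and flow diffusion [13]. The line-by-line estimate (5.2) is modeled on an argument from congestion games [8].

Section 2 fixes notation for graphs, flows, and cuts, and section 3 states the power flow model. Section 4 introduces the convex program. Section 5 proves the three bounds and their sharpness. Section 6 applies them to vulnerability analysis and proves the hardness result, and section 7 lists open questions.

## 2. Graphs, flows, and cuts

A *network* is a loopless graph $G=(V,E)$ with an admittance $b_e>0$ on each line and a nominal injection $P_v$ at each bus. A bus is a *generator*, a *load*, or *passive* according as $P_v$ is positive, negative, or zero. We orient the lines arbitrarily and define the incidence matrix by $(Ax)_e=x_u-x_v$ for $e=(u,v)$. Let $B=\operatorname{diag}(b)$ and $d_v=\sum_{e\ni v}b_e$. The graph need not be connected. Isolated buses and wholly passive components serve no load, and we discard them whenever they occur.

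A vector $p$ is *admissible* if each $p_v$ lies between $0$ and $P_v$. A *flow* is a vector $g$ such that $|g_e|\le b_e$ for all $e$ and $A^Tg$ is admissible. Its *value* $\operatorname{val}(g)$ is the sum of $(A^Tg)_v$ over the generators, which equals the load it serves. Let $F$ be the maximum value.

For $U\subseteq V$, let $X$ be the set of lines between $U$ and its complement, oriented out of $U$. Let $T$ consist of the loads in $U$ and the generators outside $U$, and put
$$\operatorname{cap}(U)=\sum_{e\in X}b_e+\sum_{v\in T}|P_v|.$$
For any flow $f$ with $p=A^Tf$ we have $\sum_{e\in X}f_e=\sum_{v\in U}p_v$, and hence
$$\operatorname{cap}(U)-\operatorname{val}(f)=\sum_{e\in X}(b_e-f_e)+\sum_{v\in T}\bigl(|P_v|-|p_v|\bigr).\tag{2.1}$$
Every term on the right is nonnegative. By the max-flow min-cut theorem, $F=\min_U\operatorname{cap}(U)$. Thus a maximum flow saturates every line of a minimum cut.

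The weighted Laplacian of $G$ is $A^TBA$. Grounding each bus with weight $|P_v|$, we define
$$\Lambda=\min_{x\ne0}\frac{\sum_e b_e(Ax)_e^2+\sum_v|P_v|x_v^2}{\sum_v d_vx_v^2},\qquad \sigma=\min_v\frac{|P_v|}{d_v}.\tag{2.2}$$
Every component contains a generator or a load, so $\Lambda>0$ even when there are passive buses. Dropping the first sum in the numerator gives a lower bound, and testing with the indicator of one bus gives an upper bound:
$$\sigma\le\Lambda\le1+\sigma.\tag{2.3}$$

## 3. Problem formulation

**3.1. Power flow model.** Following [20], we call a flow *physical* if it has the form
$$f=B\sin(A\theta),\qquad \theta\in\mathbb R^V,\qquad -\pi/2\le A\theta\le\pi/2.$$
Admissibility of $A^Tf$ means that generation and load can be reduced, but neither increased nor reversed. The load shedding problem asks for the maximum value $L$ of a physical flow. Clearly $L\le F$.

**3.2. True and estimated severity.** The severity of a blackout is the total nominal generation minus $L$. The combinatorial model of [20] replaces $L$ with $F$, so it underestimates the severity by $F-L$.

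One case can be settled at once. If $\sigma\ge1$, give the generators angle $\pi/2$ and the loads angle $0$. The resulting injections have the correct signs and magnitudes at most $d_v\le|P_v|$. The value of this flow is $\operatorname{cap}(U)$ for the set $U$ of generators. Together with (2.3), this shows that
$$L=F\quad\text{if }\sigma\ge1,\text{ and in particular if }\Lambda\ge2.\tag{3.1}$$

## 4. Reduction to a convex problem

To bound $L$ from below, we must exhibit a physical flow. We confine all angles to one interval of length $\pi/2$ and solve
$$\min_{\theta\in[0,\pi/2]^V}\ \sum_e b_e\bigl(1-\cos(A\theta)_e\bigr)-P^T\theta.\tag{4.1}$$
The Hessian is the power flow Jacobian $A^TB\operatorname{diag}(\cos A\theta)A$. As observed in [20], this is a Laplacian with nonnegative weights, so (4.1) is convex.

In this section and in the proofs of the theorems of section 5, $\theta$ is a minimizer of (4.1), and
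$$\delta=A\theta,\qquad f=B\sin\delta,\qquad p=A^Tf.$$

**4.1. Optimality conditions.** Problem (4.1) has no constraints on the injections. Its optimality conditions supply them.

**Lemma 4.1.** *The vector $f$ is a physical flow. Moreover, $p_v=P_v$ unless $v$ is a generator with $\theta_v=\pi/2$ or a load with $\theta_v=0$.*

*Proof.* The gradient of the objective is $p-P$, so $p_v=P_v$ if $0<\theta_v<\pi/2$. If $\theta_v=\pi/2$, optimality gives $p_v\le P_v$, while $p_v\ge0$ because no neighbor has a larger angle. Likewise, $\theta_v=0$ gives $P_v\le p_v\le0$. The angle limits hold throughout the box. ∎

We write $L_0=\operatorname{val}(f)\le L$. All bounds in section 5 will be proved for $L_0$.

Let $I_e$ be the interval between the angles at the ends of $e$. Power flows from larger to smaller angles, so for almost every level $\phi$,
$$\sum_{e:\ \phi\in I_e}|f_e|=\sum_{v:\ \theta_v>\phi}p_v\le L_0.\tag{4.2}$$

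**4.2. Comparison with an arbitrary flow.** For a function $\psi$ on $[0,\pi/2]$ and a line $e=(u,v)$, write $\Delta_e\psi=\psi(\theta_u)-\psi(\theta_v)$.

**Lemma 4.2.** *Let $g$ be a flow, and let $\psi$ be nondecreasing with $\psi(0)=0$. Then*
$$\psi(\pi/2)\bigl(\operatorname{val}(g)-L_0\bigr)\le\sum_e(g_e-f_e)\,\Delta_e\psi.$$

*Proof.* With $q=A^Tg$, the right side equals $\sum_v(q_v-p_v)\psi(\theta_v)$. At a generator, either $\theta_v=\pi/2$ or $q_v\le P_v=p_v$. In both cases its term is at least $(q_v-p_v)\psi(\pi/2)$. At a load, either $\theta_v=0$ or $q_v\ge P_v=p_v$, so its term is nonnegative. Passive buses contribute zero. ∎

## 5. Analysis of the gap

Our three bounds come from three choices of $\psi$ in Lemma 4.2.

**5.1. The exact worst case for a given reactive loss.** At unit voltages, a line with angle difference $\alpha$ absorbs reactive power $2b_e(1-\cos\alpha)$. Given a maximum flow $g$ and a minimum cut with line set $X$, we therefore define
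$$Q=\sum_{e\notin X}2\Bigl(b_e-\sqrt{b_e^2-g_e^2}\Bigr).$$
This number is computed from the combinatorial solution alone. Let
$$\Phi(\rho)=\begin{cases}4(1-\rho)\arccos\rho,&1/2\le\rho\le1,\\[2pt] (\arccos\rho)/\rho,&0<\rho\le1/2,\end{cases}$$
which is a decreasing bijection from $(0,1]$ to $[0,\infty)$.

**Theorem 5.1.** *If $F>0$, then $L\ge\Phi^{-1}(Q/F)\,F$. In particular, $F-L\le(Q^2F/32)^{1/3}$.*

*Proof.* Put $\rho=L_0/F$. We show that $\Phi(\rho)\le Q/F$. For $0<\tau\le1$, Lemma 4.2 with the flow $\tau g$ and $\psi(\phi)=\phi$ gives
$$\frac\pi2(\tau F-L_0)\le\sum_e(\tau g_e-b_e\sin\delta_e)\,\delta_e.\tag{5.1}$$
If $L_0=0$, then $p=0$ and $\sum_eb_e\delta_e\sin\delta_e=p^T\theta=0$. This forces $\delta=0$ and contradicts (5.1). Hence $\rho>0$.

Consider a line outside $X$, and let $\alpha=\arcsin(\tau|g_e|/b_e)$. Its term in (5.1) is at most $b_e(\sin\alpha-\sin|\delta_e|)|\delta_e|$, which is positive only if $|\delta_e|<\alpha$. In that case, concavity of the sine gives $|\delta_e|\le(\alpha/\sin\alpha)\sin|\delta_e|$. Using also $\alpha\le2\tan(\alpha/2)$, we obtain
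$$(\sin\alpha-\sin|\delta_e|)\,|\delta_e|\le\frac{\alpha\sin\alpha}{4}\le\frac{1-\cos\alpha}{2}\le\frac{\tau^2}{2}\Bigl(1-\sqrt{1-g_e^2/b_e^2}\Bigr).\tag{5.2}$$
The last step follows from $1-\sqrt{1-z^2}=z^2/(1+\sqrt{1-z^2})$. Thus the lines outside $X$ contribute at most $\tau^2Q/4$.

Put $\ell_e=\sin\delta_e$ for $e\in X$, and $\ell_v=p_v/P_v\in[0,1]$ for $v\in T$. The weights $b_e$ and $|P_v|$ on $X\cup T$ sum to $F$, and by (2.1) the weighted mean of $\ell$ is $\rho$. On $X$ we have $g_e=b_e$ and $\delta_e=\pi/2-\arccos\ell_e$. With $\chi(\ell)=(\tau-\ell)\arccos\ell$, inequality (5.1) therefore yields
$$\sum_{e\in X}b_e\,\chi(\ell_e)+\sum_{v\in T}|P_v|\,\frac\pi2(\tau-\ell_v)\le\frac{\tau^2Q}{4}.\tag{5.3}$$
The function $\chi$ is convex on $[-1,1]$, because $\chi''(\ell)=(2-\ell^2-\tau\ell)(1-\ell^2)^{-3/2}$.

If $\rho\ge1/2$, take $\tau=1$. Then $\frac\pi2(1-\ell)\ge\chi(\ell)$ on $[0,1]$, and Jensen's inequality gives $F\chi(\rho)\le Q/4$, as required.

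If $\rho<1/2$, take $\tau=2\rho$ and put $\zeta=\arcsin\rho$. Since $\zeta<\pi/6$, we have $\zeta\le\tan\zeta\le2\zeta$. The tangent to $\chi$ at $\rho$ is
$$\lambda(\ell)=(\pi/2-\zeta)(2\rho-\ell)-(\ell-\rho)\tan\zeta.$$
For $\ell\ge0$,
$$\frac\pi2(2\rho-\ell)-\lambda(\ell)=\rho(2\zeta-\tan\zeta)+\ell(\tan\zeta-\zeta)\ge0.$$
Each term of (5.3) is therefore at least its weight times $\lambda(\ell)$. Summing gives $F\rho\arccos\rho\le\rho^2Q$, as required.

Finally, $1/\rho\ge4(1-\rho)$ and $\arccos\rho\ge\sqrt{2(1-\rho)}$. Hence $\Phi(\rho)\ge\sqrt{32}\,(1-\rho)^{3/2}$, which gives the second assertion. ∎

For example, $Q\le F/10$ guarantees that the gap is below $7\%$ of $F$. The whole curve in Theorem 5.1 is sharp.

**Proposition 5.2.** *For every $\rho\in(0,1)$ there is a sequence of ring networks with $Q/F\to\Phi(\rho)$ and $L/F\to\rho$.*

*Proof.* Let $y=\arccos\rho$ and $a=\max\{0,2\rho-1\}$. Take a path $s=v_0,v_1,\dots,v_N=u$ whose lines have admittance $\beta=N(\rho-a)/y$. Add a bus $t$, a line $(u,t)$ of admittance $1$, and a line $(s,t)$ of admittance $1/N$. Set $P_s=3$, $P_u=a$, and $P_t=-3-a$, and let the other buses be passive.

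For large $N$, we can send $1-a$ along the path and saturate both lines at $t$. This flow matches the cut $V\setminus\{t\}$, so $F=1+1/N$. As $N\to\infty$,
$$Q\to\frac{y(1-a)^2}{\rho-a}=\Phi(\rho).$$

Suppose that a physical flow carried more than $\rho$ on $(u,t)$. The angle on that line would exceed $\pi/2-y$. Every path line would carry more than $\rho-a$, so the angle along the path would exceed $N(\rho-a)/\beta=y$. This violates the limit on $(s,t)$. Hence $L\le\rho+1/N$, and Theorem 5.1 supplies the matching lower bound. ∎

**5.2. A Cheeger inequality.** The loss $Q$ accumulates along every route from a generator to a load. The next bound uses only the eigenvalue in (2.2), which by (2.3) can be bounded bus by bus.

**Theorem 5.3.** *Every network satisfies $F\le\bigl(1+\sqrt{2/\Lambda}\bigr)L$.*

*Proof.* By (3.1), we may assume that $\mu=\sqrt{\Lambda/2}$ is less than $1$. Take
$$\psi(\phi)=\phi-\tfrac14\sin4\phi,\qquad x_v=\sin2\theta_v.$$
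The function $\psi$ is nondecreasing, and $\psi(\pi/2-\phi)=\pi/2-\psi(\phi)$. Let $r_v=\pi/2-\theta_v$ at generators and $r_v=\theta_v$ elsewhere. Then
$$\sum_eb_e\delta_e\sin\delta_e=\sum_vp_v\theta_v=\frac\pi2L_0-\sum_v|p_v|r_v.\tag{5.4}$$
In the same way, $\sum_ef_e\Delta_e\psi=\frac\pi2L_0-\sum_v|p_v|\psi(r_v)$. Lemma 4.2, applied to a maximum flow, now gives
$$\frac\pi2F\le\sum_eb_e|\Delta_e\psi|+\sum_v|p_v|\psi(r_v).\tag{5.5}$$

Fix a line $e=(u,v)$, and write $\alpha=|\delta_e|$ and $\omega=\theta_u+\theta_v$. The addition formulas give
$$|\Delta_e\psi|=(\alpha-\sin\alpha\cos\alpha)+2\sin\alpha\cos\alpha\sin^2\omega,$$
$$x_u+x_v=2\sin\omega\cos\alpha,\qquad (x_u-x_v)^2=4\cos^2\omega\sin^2\alpha.$$
The first part of $|\Delta_e\psi|$ is at most $\alpha\sin\alpha$, since $\alpha(1-\sin\alpha)\le\alpha\cos^2\alpha\le\sin\alpha\cos\alpha$. The second part is at most
$$\Bigl(\mu\cos^2\alpha+\frac{\sin^2\alpha}{\mu}\Bigr)\sin^2\omega=\frac\mu4(x_u+x_v)^2+\frac{\sin^2\alpha}{\mu}-\frac{(x_u-x_v)^2}{4\mu}.$$
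Using $\Lambda=2\mu^2$, we conclude that
$$|\Delta_e\psi|\le\Bigl(1+\frac1\mu\Bigr)\alpha\sin\alpha+\frac1{4\mu}\Bigl[\Lambda(x_u^2+x_v^2)-(x_u-x_v)^2\Bigr].$$

Multiply by $b_e$ and sum over the lines. By (2.2), the brackets sum to at most $\sum_v|P_v|x_v^2$. This equals $\sum_v|p_v|\sin^22r_v$, because $x_v=0$ wherever $p_v\ne P_v$. With (5.4) and (5.5), we obtain
$$\frac\pi2F\le\Bigl(1+\frac1\mu\Bigr)\frac\pi2L_0-\sum_v|p_v|\Bigl[\frac{\sin4r_v}{4}+\frac1\mu\Bigl(r_v-\frac{\sin^22r_v}{4}\Bigr)\Bigr].$$
Since $\sin^22r\le2r$ and $\mu<1$, each bracket here is at least $\frac14\sin4r_v+\frac12r_v$. For $r_v\le\pi/4$ both terms are nonnegative, and for $r_v>\pi/4$ the second exceeds $1/4$. The sum can therefore be dropped. ∎

The term $\sqrt{2/\Lambda}$ cannot be reduced by any constant factor. Join $s$ to $t$ by a path of $N\ge2$ unit lines through passive buses, and also by one line of admittance $\eta$. Let $P_s=-P_t=1/\eta$. The path lines share one angle, which is at most $\pi/(2N)$. As $\eta\to0$, the eigenvalue $\Lambda$ tends to the Dirichlet eigenvalue of the path, and
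$$F\to1,\qquad L\to\sin\frac\pi{2N},\qquad\Lambda\to1-\cos\frac\pi N=2\sin^2\frac\pi{2N}.$$
Thus $F/L=\sqrt{2/\Lambda}$ in the limit, for every $N$. The severity tends to infinity in this example, so high severity by itself does not close the gap.

**5.3. The rate at which the gap closes.** The gap does close when the cut is much weaker than its surroundings.

**Theorem 5.4.** *Let $X$ be the line set of a minimum cut. Suppose that some maximum flow $g$ satisfies $|g_e|\le b_e/K$ for all $e\notin X$, where $K\ge1$. Then*
$$F-L\le20\,(K^2\Lambda)^{-2/3}F.$$

*Proof.* Put $\varepsilon=1/(K^2\Lambda)$ and $h=(5\varepsilon)^{1/3}$. Since $6.7\cdot5^{2/3}<20$, it suffices to prove $F-L\le6.7h^2F$. We may assume $6.7h^2<1$ and, by (3.1), $\Lambda<2$. Then $h<0.4$ and $K>6$. Define
$$\xi(\phi)=\min\Bigl\{1,\frac{\phi^2}{h^2},\frac{(\pi/2-\phi)^2}{h^2}\Bigr\},\qquad\psi(\phi)=\int_0^\phi\xi^2,\qquad x_v=\xi(\theta_v).$$
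The function $\xi$ equals $1$ outside the set $M=[0,h)\cup(\pi/2-h,\pi/2]$, which has length $2h$. In particular, $\Psi=\psi(\pi/2)$ exceeds $h$. Write $z_e=|\sin\delta_e|$.

*Step 1.* By (2.1), $F-L_0=\sum_{e\in X}(b_e-f_e)+W$ for some $W\ge0$. Since $f_e$ and $\Delta_e\psi$ have the same sign, Lemma 4.2 gives
$$\sum_{e\in X}(b_e-f_e)(\Psi-\Delta_e\psi)+\Psi W\le R,\qquad R:=\sum_{e\notin X}b_e\Bigl(\frac1K-z_e\Bigr)|\Delta_e\psi|.$$
All terms on the left are nonnegative.

A line of $X$ with $\delta_e\ge\pi/2-3h$ has $b_e-f_e\le b_e(1-\cos3h)\le4.5h^2b_e$. Any other line of $X$ has $\Psi-\Delta_e\psi\ge h$, since either $\delta_e<0$ or the complement of $I_e$ in $[0,\pi/2]$ is longer than $3h$. Therefore
$$F-L_0\le4.5h^2F+R/h.\tag{5.6}$$

*Step 2.* Let $D=\sum_{e\notin X}b_ez_e|\Delta_e\psi|$, so that
$$R+\frac D2=\sum_{e\notin X}b_e\Bigl(\frac1K-\frac{z_e}2\Bigr)|\Delta_e\psi|.$$
A line $e=(u,v)$ contributes positively only if $z_e<2/K$. In that case $|\delta_e|\le\frac\pi2z_e<\pi/6<\pi/2-2h$, so $I_e$ does not meet both parts of $M$. The maximum of $\xi$ on $I_e$ is then attained at an endpoint, and $|\Delta_e\psi|\le\frac\pi2z_e(x_u^2+x_v^2)$. Since $\frac\pi2z(1/K-z/2)\le1/K^2$ for all $z$, definition (2.2) gives
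$$R+\frac D2\le\frac1{K^2}\sum_vd_vx_v^2\le\varepsilon\Bigl[\sum_v|P_v|x_v^2+\sum_{e\in X}b_e(Ax)_e^2+\sum_{e\notin X}b_e(Ax)_e^2\Bigr].\tag{5.7}$$

*Step 3.* By Lemma 4.1, the first sum in the bracket is at most $\sum_v|p_v|=2L_0\le2F$. The second is at most $F$. For the third, the Cauchy–Schwarz inequality gives $(Ax)_e^2\le\frac\pi2z_e\int_{I_e}(\xi')^2$. The derivative $\xi'$ vanishes almost everywhere outside $M$. On $M$ we have $(\xi')^2=4\xi/h^2$, so
$$\frac\pi2\,\varepsilon\,(\xi')^2=\frac{2\pi h}5\,\xi\le\frac{\xi^2}2+\frac{2\pi^2h^2}{25}.$$
Integrating (4.2) over $M$, we get
$$\varepsilon\sum_{e\notin X}b_e(Ax)_e^2\le\frac D2+\frac{2\pi^2h^2}{25}\cdot2hL_0\le\frac D2+1.6h^3F.$$
Now (5.7) gives $R\le3\varepsilon F+1.6h^3F=2.2h^3F$, and (5.6) completes the proof. ∎

In the case $\Lambda\ge2$, which both proofs dispatch by (3.1), we also have $L_0=F$. Indeed, $\sigma\geq1$ in that case, so the angles used for (3.1) satisfy the optimality conditions of (4.1). All minimizers give the same flow, because $1-\cos$ is strictly convex on $[-\pi/2,\pi/2]$.

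**Proposition 5.5.** *The exponent $2/3$ cannot be increased. For all large $K$, there is a network satisfying the hypothesis of Theorem 5.4 with $1/3\le\Lambda\le4/3$ and $F-L\ge K^{-4/3}F/9$.*

*Proof.* Let $y=K^{-2/3}$, $w=2(1-\cos y)$, $\beta=Kw$, and $N=\lceil2Ky\rceil$. Take the ring $s=v_0,\dots,v_N=u,t$, with admittance $\beta$ on the path and $1$ on both lines at $t$. Set $P_s=3$, $P_u=1-w$, and $P_t=w-4$. Make each of $v_1,\dots,v_{N-1}$ a generator of size $\beta$, and attach to it a pendant load of size $\beta$ by a line of admittance $\beta$. For large $K$ we have $\sigma=1/3$, so (2.3) gives the bounds on $\Lambda$.

Send $w=\beta/K$ along the path and saturate all other lines. This flow matches the cut $\{v_0,\dots,v_N\}$, so the hypothesis of Theorem 5.4 holds. Also $F=2+(N-1)\beta\le2+2K^2y^3=4$.

Suppose that a physical flow has value greater than $F-w/2$. By (2.1) for this cut, the line $(u,t)$ carries more than $1-w/2=\cos y$. For $i<N$, the set formed by $v_0,\dots,v_i$ and their pendant loads has capacity $F-w+\beta$. By (2.1) again, $(v_i,v_{i+1})$ carries more than $w/2$. The angle on $(s,t)$ then exceeds
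$$\frac{Nw}{2\beta}+\frac\pi2-y\ge\frac\pi2,$$
a contradiction. Thus $(F-L)/F\ge(1-\cos y)/4\ge y^2/9$ for large $K$. ∎

**5.4. Effect of increasing the severity.** There are two natural ways to deepen a blackout across a minimum cut $U$.

The experiment in [20] adds generation inside $U$ and load outside it. This leaves $\operatorname{cap}(U)$ unchanged, and a maximum flow $g$ remains a maximum flow. The same $Q$ and $K$ are therefore still available, a better maximum flow may appear, and $\Lambda$ does not decrease. All three error bounds improve or stay the same.

The other way is to remove a further line $e\in X$. Decompose $g$ into cycles and generator-to-load paths that follow its direction. Every line of $X$ is directed out of $U$, so no cycle uses one, and each path uses at most one. Deleting the paths through $e$ lowers both $\operatorname{val}(g)$ and $\operatorname{cap}(U)$ by $b_e$, and it increases no line flow. The result is a maximum flow for which $Q$ is no larger and $K$ is no smaller. In particular, the bound $(Q^2F/32)^{1/3}$ does not increase under either operation.

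## 6. Consequences for vulnerability analysis

**6.1. A two-sided guarantee for network inhibition.** Write $L(C)$, $F(C)$, and $\Lambda(C)$ for the values after a set $C$ of lines has failed. For $S'\ge0$, let
$$k_L(S')=\min\{|C|:L(C)\le S'\},\qquad k_F(S')=\min\{|C|:F(C)\le S'\}.$$
When $S'$ is the total generation minus the specified severity, $k_L$ is the value of the bilevel nonlinear problem of [20], and $k_F$ is the value of its mixed integer linear approximation.

**Corollary 6.1.** *Suppose that $\Lambda(C)\ge\Lambda_0>0$ whenever $|C|\le k_F(S')$, and let $\kappa=1+\sqrt{2/\Lambda_0}$. Then*
$$k_F(\kappa S')\le k_L(S')\le k_F(S').$$

*Proof.* The second inequality follows from $L\le F$. An optimal set $C$ for $k_L(S')$ therefore satisfies the hypothesis, and Theorem 5.3 gives $F(C)\le\kappa S'$. ∎

The hypothesis can often be checked on the intact network. Removing lines only lowers the degrees, so one may take $\Lambda_0=\sigma$ if there are no passive buses.

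More generally, suppose that no two passive buses are adjacent, and that $|P_v|\ge\sigma'd_v$ at all other buses. Apply $x_v^2\le2x_u^2+2(x_u-x_v)^2$ on each line with a passive end $v$. This gives
$$\sum_vd_vx_v^2\le\frac3{\sigma'}\sum_v|P_v|x_v^2+2\sum_eb_e(Ax)_e^2.$$
Both assumptions survive line removals, so $\Lambda_0=\min\{\sigma'/3,1/2\}$ is valid for every outage.

**6.2. Limits of other estimates.** We finally show that a more elaborate model cannot have a substantially better guarantee of this kind. We use the following consequence of the 2-to-2 games theorem [9, 16, 17]. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $(1-1/\sqrt2-\varepsilon)n$ from those whose independent sets all have size at most $\varepsilon n$. We need only the weaker statement with $n/4$ in the first case.

**Theorem 6.2.** *There is an absolute constant $c>0$ such that, for every sufficiently small fixed $\sigma_0>0$, it is NP-hard to approximate $L$ within a factor $c/\sqrt{\sigma_0}$ on networks with $\sigma\ge\sigma_0$, and hence on networks with $\Lambda\ge\sigma_0$.*

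*Proof.* Let $N=\lfloor(32\sigma_0)^{-1/2}\rfloor\ge10$. Given a graph $H$ on $n$ vertices, put $\eta=1/(2nN)$.

For each vertex $i$, create buses $s_i$ and $t_i$ joined by two paths, called *arms*. Each arm consists of a *short section* of $N$ lines of admittance $1$ and a *long section* of $3N$ lines of admittance $2$, which meet at a *junction*. The short section comes first in one arm and last in the other. Join the two junctions by a line of admittance $\eta$. For each edge $\{i,j\}$ of $H$, add paths from $s_i$ to $t_j$ and from $s_j$ to $t_i$, each with $N$ lines of admittance $\eta$.

Every bus has $d_v\le4$. Set $P_{t_i}=-4$, and set $P_v=-d_v/(32N^2)$ at all buses other than the $s_i$ and $t_i$. The $s_i$ are generators that share the total load equally, so $P_{s_i}\ge4$. Thus $\sigma\ge\sigma_0$.

*Step 1.* Suppose that $H$ has an independent set $J$ with $|J|\ge n/4$. Give every junction angle $0$. Set $\theta_{s_i}=-\theta_{t_i}=N\pi/2$ for $i\in J$, and $\theta_{s_i}=\theta_{t_i}=0$ otherwise. Interpolate linearly along the sections and the connecting paths.

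For $i\in J$, the short lines have angle $\pi/2$ and the long lines have angle $\pi/6$, so all of them carry one unit. Since $J$ is independent, each connecting path has angle $0$ or $\pi/2$ per line, directed from its generator to its load. The injections vanish except at the $s_i$ and $t_i$, where they are admissible. Hence $L\ge n/2$.

*Step 2.* Suppose that every independent set has size at most $n/N$, and consider any physical flow. Let $Y_i=\theta_{s_i}-\theta_{t_i}$. For each edge $\{i,j\}$, the two connecting paths force $Y_i+Y_j\le N\pi$. Thus $J=\{i:Y_i>N\pi/2\}$ is independent.

Fix $i\notin J$ and one of its arms, oriented from $s_i$ to $t_i$. Let $z$ be the flow on its first line. The flow on any other line of the arm differs from $z$ by at most $16N/(32N^2)+\eta\le1/N$. Let $\alpha$ and $\alpha'$ be the angles across the short and long sections. We use $u\le\arcsin u$ on $[0,1]$ and $\arcsin u\le1.25u$ on $[0,0.9]$.

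- If $z\ge1/N$, then $\alpha\ge Nz-1$ and $\alpha'\ge1.5(Nz-1)$. Since $\alpha+\alpha'\le N\pi/2$, we get $z+1/N\le\pi/5+2/N<0.9$. Hence $\alpha\le1.25(Nz+1)$, and $\alpha'-\alpha\ge Nz/4-2.75$.
- If $|z|<1/N$, then $|\alpha|\le2.5$ and $|\alpha'|\le3.75$, so $\alpha'-\alpha\ge-6.25$.

Suppose that one arm has $z>1/N$. Then $Y_i>0$, so the other arm has a line with positive flow, and its first line carries more than $-1/N$. One of the two cases therefore applies to that arm, and both give $\alpha'-\alpha\ge-6.25$.

The sum of $\alpha'-\alpha$ over the two arms is twice the angle between the junctions, so it is at most $\pi$. This gives $Nz/4-9\le\pi$, and hence $z<49/N$.

Consequently $s_i$ generates at most $98/N+n\eta\le99/N$ for $i\notin J$. For $i\in J$ it generates at most $d_{s_i}\le4$. It follows that $L\le103n/N$.

The bounds in the two steps differ by the factor $N/206$, which proves the theorem. ∎

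By Theorem 5.3, one maximum flow computation approximates $L$ within a factor $1+\sqrt{2/\sigma_0}$ on the same networks. Unless P = NP, the best polynomial-time factor therefore has order exactly $\sigma_0^{-1/2}$ as $\sigma_0\to0$.

## 7. Conclusions and future work

In the lossless model with fixed voltages, the error of the cut estimate can be bounded without reference to the size of the grid. We found its exact worst case for a given reactive loss outside the cut. We also obtained a Cheeger inequality and the sharp rate at which the gap closes as the cut becomes weak relative to its surroundings. Raising the severity as in the experiment of [20] never worsens these bounds, although it need not drive them to zero.

Several questions remain. The constant $20$ in Theorem 5.4 has not been optimized, and we do not know the exact worst case of $L/F$ as a function of $\Lambda$ or $\sigma$. We have not evaluated the bounds on benchmark grids, where they may be conservative. Finally, our proofs rely on the capacity of a line being equal to its admittance. Thermal limits, resistive losses, and variable voltages each call for further ideas.
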